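# Asymptotic Normality of Resistant Lines by Two Test Lines

Claude

*Autonomous unpublished manuscript*

### Abstract

A ψ-resistant line is a line whose residuals have M-estimate of location zero in both a left and a right group of the data. Johnstone and Velleman (1983) proved that its slope is asymptotically normal when ψ is monotone, using a conditional Berry–Esseen approximation. This note gives a shorter proof. Two test lines trap the slope between bounds that involve only two independent sums of i.i.d. terms, to which the ordinary central limit theorem applies. The model is linear, with an integrable, nonconstant carrier independent of the error, and the group proportions have positive limits. The mean score must cross zero with nonzero derivative, and must grow at most linearly unless the carrier has finite variance. The original theorem is recovered in full, with second moments of the scores in place of third.

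**Key Words:** Resistant line, Brown–Mood regression, M-estimator, asymptotic normality, Bahadur representation, discretization.

## 1. INTRODUCTION AND SUMMARY

The resistant line of Tukey (1971) is fitted by ordering the data on $x$ and making the median residual vanish in the leftmost and rightmost groups. Johnstone and Velleman (1983), hereafter JV, replace the median by any monotone M-estimator. Their main theoretical result is the asymptotic normality of the slope under an i.i.d. linear model and regularity conditions on the score. It is stated for the median as their Theorem 4.3, stated in general as their (5.4), and proved in their Appendix 3.

The proof given here rests on one picture. On the scale $n^{-1/2}$, each group acts on any fixed line as if the group were a single point $(\mu_L,Z_L)$ or $(\mu_R,Z_R)$. The abscissa is the limiting mean carrier of the group, and the ordinate is a normalized sum of scores of its errors. Draw the line through the two points, and tilt it slightly one way and then the other. The signs of the group scores show that the first test line is too steep and the second is not steep enough.

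Section 2 defines the estimator and proves the deterministic fact behind this comparison. Section 3 states the theorem, first for the median and then in general. The Appendix proves it from dominated convergence, Kolmogorov's inequality and the central limit theorem for i.i.d. variables.

### Precedent Literature

Wald (1940) fitted lines through group means, and Bartlett (1949) used three groups. Brown and Mood (1951) used median residuals in two groups. Hill (1962) established asymptotic normality for the Brown–Mood line, and Kildea (1981) for weighted-median versions with fixed carriers.

The only proof I know for general monotone ψ and random groups is that of JV. It conditions on the carriers and applies the Berry–Esseen theorem to a triangular array. It then controls the conditional means, variances and third moments, using an auxiliary lemma whose proof is omitted, and obtains a joint limit law for the two location estimates. General theorems on estimating equations, such as Huber's (1967), offer another route, which requires preliminary consistency and an expansion that is uniform over a neighborhood of lines. The present proof needs no triangular-array limit theorem, no limit law for the location estimates, no preliminary consistency and no uniform expansion. My comparison is with the 1983 report. I have not examined the proofs in Hill, in Kildea, or in the journal version (Johnstone and Velleman 1985).

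The individual devices are old.

- Reading the position of an estimate from the sign of a monotone score goes back at least to Huber (1964), and Proposition 2.1 recasts the monotonicity in the slope that JV use.
- Expanding the score at fixed points and finishing by tightness is Ghosh's (1971) method for quantiles, the closest precedent for the argument below.
- For linearization of monotone scores, see Jurečková (1969) and, with several parameters, Brown (1985) and Ritov (1987).
- Rounding to a grid is Le Cam's (1960) discretization.
- Random numbers of summands are handled as in Anscombe's (1952) theorem.
- The expression of a group mean as a quantile integral is taken from JV.

The contribution of this note is to combine these devices so that they act directly on the fitted line.

## §2. PROPERTIES OF RESISTANT LINES

### 2.1 Definition

Label the data so that $X_1\le\dots\le X_n$. For positive integers with $n_L+n_R\le n$, put
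$$L=\{1,\dots,n_L\},\qquad R=\{n-n_R+1,\dots,n\}.$$
Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing. The *score* of a line $\ell(x)=a+bx$ in the group $G\in\{L,R\}$ is
$$\Psi_G(\ell)=\sum_{i\in G}\psi\bigl(Y_i-\ell(X_i)\bigr).$$
Raising a line at every carrier of a group cannot increase its score there. Call $\hat\ell$ a *ψ-resistant line* if
$$\Psi_G(\hat\ell+\eta)\le 0\le\Psi_G(\hat\ell-\eta)\qquad\text{for all }\eta>0,\quad G=L,R. \tag{2.1}$$

This includes the estimator of JV. They take the M-estimate $T_G(b)$ of the residuals $Y_i-bX_i$, $i\in G$, to be any point between
$$\sup\{a:\Psi_G(a+bx)>0\}\quad\text{and}\quad\inf\{a:\Psi_G(a+bx)<0\},$$
and they solve $T_L(b)=T_R(b)$. With the common value as intercept, the resulting line satisfies (2.1). The choice $\psi=\operatorname{sign}$ gives Tukey's line, and gives the Brown–Mood line when the groups are halves.

### 2.2 Test Lines

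**Proposition 2.1.** *Let $\hat\ell$ be a ψ-resistant line with slope $\hat b$, let $\ell$ be any line with slope $b$, and let $\eta>0$.*

*(i) If $\Psi_L(\ell+\eta)>0>\Psi_R(\ell-\eta)$, then $\hat b<b$.*

*(ii) If $\Psi_R(\ell+\eta)>0>\Psi_L(\ell-\eta)$, then $\hat b>b$.*

**Proof.** For (i), suppose that $\hat b\ge b$, so that $\hat\ell-\ell$ is nondecreasing. According to its sign at $X_{n_L}$, either $\hat\ell\le\ell$ throughout the left group or $\hat\ell\ge\ell$ throughout the right group. In the first case $\Psi_L(\ell+\eta)\le\Psi_L(\hat\ell+\eta)\le0$. In the second, $\Psi_R(\ell-\eta)\ge\Psi_R(\hat\ell-\eta)\ge0$. Both contradict the hypothesis. Reflecting the $x$-axis gives (ii). ∎

## §3. ASYMPTOTIC PROPERTIES

The following model is assumed from now on.

**(M)** The data are an i.i.d. sample from $Y=\alpha+\beta X+\varepsilon$, where $X$ and $\varepsilon$ are independent, $X$ is not constant and $E|X|<\infty$. The sample is sorted on $X$, with ties broken without reference to the errors. The group sizes may depend on the data in any way, provided that $n_L/n\to p_L>0$ and $n_R/n\to p_R>0$ in probability.

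After sorting, $\varepsilon_1,\dots,\varepsilon_n$ are still i.i.d. and independent of the carriers. Let $F$ be the distribution function of $X$, and set
$$\mu_L=\frac1{p_L}\int_0^{p_L}F^{-1}(u)\,du,\qquad \mu_R=\frac1{p_R}\int_{1-p_R}^1F^{-1}(u)\,du.$$
Since $p_L+p_R\le1$ and $X$ is not constant, $\mu_L<\mu_R$. Let $\hat\beta$ be any estimator that, with probability tending to one, is the slope of a ψ-resistant line.

### 3.1 The Median

**Theorem 3.1.** *Assume (M), and let $\psi=\operatorname{sign}$. Suppose that $P(\varepsilon\le t)=\frac12+g_0t+o(t)$ as $t\to0$, with $g_0>0$. Then*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{d}N\!\left(0,\ \frac{p_L^{-1}+p_R^{-1}}{4g_0^2(\mu_R-\mu_L)^2}\right).$$

If $\varepsilon$ has a continuous positive density $g$ at its median $0$, then $g_0=g(0)$. Taking $p_L=p_R$ gives JV's Theorem 4.3.

### 3.2 General Monotone Scores

Write $\lambda(t)=E\psi(\varepsilon-t)$. The conditions on the nondecreasing function ψ are as follows.

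**(A)** $E\psi^2(\varepsilon-w-cX)<\infty$ for all real $w$ and $c$.

**(B)** $\lambda(0)=0$, and $\lambda'(0)$ exists and is nonzero.

**(C)** Either $EX^2<\infty$, or $\lambda(t)=O(|t|)$ as $|t|\to\infty$.

Let $L_0$ consist of the first $\lfloor np_L\rfloor$ indices and $R_0$ of the last $\lfloor np_R\rfloor$. Put
$$\sigma^2=\frac{E\psi^2(\varepsilon)}{\lambda'(0)^2},\qquad Z_G=\frac{1}{|\lambda'(0)|\,p_G\sqrt n}\sum_{i\in G_0}\psi(\varepsilon_i)\quad(G=L,R).$$

**Theorem 3.2.** *Under (M) and (A)–(C),*
$$\sqrt n(\hat\beta-\beta)=\frac{Z_R-Z_L}{\mu_R-\mu_L}+o_p(1)\ \xrightarrow{d}\ N\!\left(0,\ \frac{(p_L^{-1}+p_R^{-1})\,\sigma^2}{(\mu_R-\mu_L)^2}\right).$$

The proof is in the Appendix. Theorem 3.1 is the case $\psi=\operatorname{sign}$. There (A) and (C) hold because ψ is bounded. Also $\lambda(t)=P(\varepsilon>t)-P(\varepsilon<t)=-2g_0t+o(t)$ and $E\psi^2(\varepsilon)=1$.

**Remarks.**

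1) Theorem 3.2 contains the result of JV's Appendix 3. Condition (C) is theirs. The requirements $E|X|<\infty$, $\mu_L<\mu_R$ and $\lambda'(0)\ne0$ are implicit in their variance formula. They assume third moments in (A), continuous differentiability in (B), and continuity of $E\psi^2(\varepsilon-t)$ at $0$. These further assumptions are not needed here.

2) The groups may share a carrier value, and the solution of (2.1) need not be unique. A solution exists with probability tending to one. To see this, note that (B) forces ψ to take both signs, so the endpoints of the interval in §2.1 are finite. Let $T_G(b)$ be their midpoint. It is monotone and translation equivariant in the residuals, hence continuous in $b$. The hypothesis of Proposition 2.1(i) gives $T_L(b)>T_R(b)$, and that of (ii) gives the reverse. Section A.2 constructs test lines of both kinds without using $\hat\beta$, so the intermediate value theorem supplies a solution.

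## APPENDIX

Subtract $\alpha+\beta x$ from the data and from every line, and divide ψ by $|\lambda'(0)|$. Since λ is nonincreasing, we may then assume that
$$\alpha=\beta=0,\qquad\lambda'(0)=-1,\qquad E\psi^2(\varepsilon)=\sigma^2.$$
Define the rescaled scores
$$S_G(\ell)=\frac{\Psi_G(\ell/\sqrt n)}{p_G\sqrt n}.$$
Kolmogorov's inequality is used in the following form: for independent centered $\xi_i$ and $a>0$,
$$P\Bigl(\max_{k\le m}|\xi_1+\dots+\xi_k|>a\Bigr)\le a^{-2}\sum_{i\le m}E\xi_i^2.$$

## A.1 EACH GROUP ACTS AS ONE POINT

**Lemma.** *For each fixed line $\ell$ and for $G=L,R$,*
$$S_G(\ell)=Z_G-\ell(\mu_G)+o_p(1). \tag{A.1}$$

**Proof.** For a generic observation, put
$$U=\ell(X),\qquad B=\sqrt n\,\lambda(U/\sqrt n)+U,\qquad D=\psi(\varepsilon-U/\sqrt n)-\psi(\varepsilon).$$

**1°.** We show that $E|B|\to0$ and $ED^2\to0$, both by dominated convergence.

By (B), $B\to0$ pointwise. By (B) and monotonicity, $|\lambda(t)|\le K|t|$ on $[-1,1]$ for some $K$. If $\lambda(t)=O(|t|)$, such a bound holds for all $t$, and $|B|\le(K+1)|U|$. If instead $EX^2<\infty$, separating the cases $|U|\le\sqrt n$ and $|U|>\sqrt n$ gives
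$$|B|\le(K+1)|U|+|U\lambda(U)|.$$
This bound is integrable by the Cauchy–Schwarz inequality, since $E\lambda^2(U)\le E\psi^2(\varepsilon-U)<\infty$. In either case $E|B|\to0$.

Given $X$, the increment $D$ has a fixed sign and has mean $\lambda(U/\sqrt n)$. Hence $E|D|=n^{-1/2}E|B-U|\to0$. Moreover $|D|\le|\psi(\varepsilon-U)-\psi(\varepsilon)|$, which is square integrable by (A). Thus $ED^2\to0$.

**2°.** Take $G=L$. For $R$, count indices from the other end. By the definitions,
$$p_LS_L(\ell)=\frac1{\sqrt n}\sum_{L}\psi(\varepsilon_i)-\frac1n\sum_LU_i+\frac1n\sum_LB_i+\frac1{\sqrt n}\sum_L\bigl\{D_i-\lambda(U_i/\sqrt n)\bigr\}.$$
Consider the four terms in turn.

*The first is $p_LZ_L+o_p(1)$.* Apply Kolmogorov's inequality on each side of the index $\lfloor np_L\rfloor$. For $\delta,\gamma>0$, the probability that the term differs from $p_LZ_L$ by more than $\delta$ is at most
$$P\bigl(|n_L-\lfloor np_L\rfloor|>\gamma n\bigr)+2\gamma\sigma^2/\delta^2.$$
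Let $n\to\infty$ and then $\gamma\to0$.

*The second tends in probability to $-p_L\ell(\mu_L)$.* Let $F_n$ be the empirical distribution function of the carriers. Then $n^{-1}\sum_LX_i=\int_0^{n_L/n}F_n^{-1}$. This tends in probability to $p_L\mu_L$, because $n_L/n\to p_L$ in probability and
$$E\int_0^1|F_n^{-1}-F^{-1}|\,du=\int_{-\infty}^{\infty}E|F_n-F|\,dx\le\int_{-\infty}^\infty\min\{n^{-1/2},\,2F,\,2(1-F)\}\,dx\to0.$$
The equality measures the area between two graphs in two ways, and the limit uses $E|X|<\infty$.

*The third is $o_p(1)$.* It is bounded in absolute value by $n^{-1}\sum_1^n|B_i|$, whose mean is $E|B|$.

*The fourth is $o_p(1)$.* Given the carriers, its summands are independent and centered. Apply Kolmogorov's inequality to all $n$ partial sums, and average over the carriers. Whatever $n_L$ may be, the term exceeds $\delta$ in absolute value with probability at most $ED^2/\delta^2$. ∎

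## A.2 PROOF OF THEOREM 3.2

The sets $L_0$ and $R_0$ are disjoint and nonrandom, so $Z_L$ and $Z_R$ are independent normalized sums of i.i.d. centered variables. By the central limit theorem, $Z_G\xrightarrow{d}N(0,\sigma^2/p_G)$. It remains to prove the representation of $\hat\beta$.

Fix $\eta>0$, and let $z_G$ be $Z_G$ rounded to a nearest multiple of $\eta$. Let $\ell_n$ be the line through
$$(\mu_L,\ z_L-2\eta)\quad\text{and}\quad(\mu_R,\ z_R+2\eta).$$
The $Z_G$ are bounded in probability. Hence, outside an event of arbitrarily small probability, $\ell_n$ belongs to a finite set of lines that does not depend on $n$. So (A.1) also holds for the random lines $\ell_n\pm\eta$, and gives
$$S_L(\ell_n+\eta)=Z_L-z_L+\eta+o_p(1)\ge\tfrac12\eta+o_p(1),$$
$$S_R(\ell_n-\eta)=Z_R-z_R-\eta+o_p(1)\le-\tfrac12\eta+o_p(1).$$
With probability tending to one, Proposition 2.1(i) therefore applies to the line $\ell_n/\sqrt n$ with margin $\eta/\sqrt n$. It yields
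$$\sqrt n\,\hat\beta<\operatorname{slope}(\ell_n)\le\frac{Z_R-Z_L+5\eta}{\mu_R-\mu_L}.$$
In the same way, the line through $(\mu_L,z_L+2\eta)$ and $(\mu_R,z_R-2\eta)$, together with Proposition 2.1(ii), gives
$$\sqrt n\,\hat\beta>\frac{Z_R-Z_L-5\eta}{\mu_R-\mu_L}$$
with probability tending to one. Since $\eta$ is arbitrary, the theorem follows. ∎
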